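\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\E}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathscr X}
\newcommand{\Zs}{\mathscr Z}
\newcommand{\En}{\mathcal E}
\newcommand{\Zh}{\widehat Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Every Integrand Has a Good Performance Function\\ for Stratified Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting estimates an integral by driving particles through the level sets of a performance function. The usual guarantees assume that a Markov chain mixes rapidly on every level set. We ask whether a good performance function always exists, and show that it does. Suppose only that the \emph{unconstrained} Gibbs sampler for a density has spectral gap $\lambda$. Then every bounded nonnegative integrand has level sets on which $O(1/(\lambda\eta^2))$ Gibbs steps per level give, up to a factor $1+\eta$ and an additive $O(1/\eta)$, the smallest asymptotic relative variance attainable with perfect sampling. For independent inputs this is a constant number of sweeps, whatever the dimension and the integrand. For rare events, the total number of steps has the optimal order in the worst case. In contrast, no fixed accept--reject proposal with a density can serve all integrands. We also treat finite spaces, and on the binary cube we give an explicit performance function all of whose level sets mix rapidly.
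\end{abstract}

\section{Introduction}

Let $X$ have probability density function (pdf) $f$ on $\X\subseteq\R^d$, with respect to Lebesgue or counting measure, and let $\varphi\ge0$ be bounded. The task is to estimate
\[
z=\E_f[\varphi(X)]>0 .
\]
Rare-event probabilities, marginal likelihoods and counting problems all take this form.

The Stratified Splitting algorithm (SSA) of Vaisman, Salomone and Kroese \cite{VSK} moves a population through the level sets of a performance function $S$ by Markov chain Monte Carlo (MCMC). It is a relative of subset simulation \cite{AB}, generalized splitting \cite{BK} and nested sampling \cite{Sk}. Its authors prove polynomial complexity for a variant with independent samples, assuming rapid mixing on every level set, and they single out these mixing times as what governs efficiency. In their formulation, however, $S$ is an input separate from $\varphi$. This suggests a question that, as far as we know, has not been asked.

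\begin{quote}
\emph{Does every integrand have a performance function for which splitting with ordinary MCMC moves is as good as splitting with perfect samples?}
\end{quote}

The benchmark is well understood. With perfect sampling and finely spaced levels, $N$ particles estimate a probability $p$ with relative variance about $\log(1/p)/N$ \cite{GHM}. Imperfect kernels add further terms \cite{CDFG,CG}. In \emph{dynamic} splitting, where the event concerns the path of a given Markov process, the committor function attains the benchmark \cite{CDGR}; see \cite{DD} for the large deviations theory. That argument does not transfer to the static problem. A committor is computed from the dynamics, whereas here the dynamics are confined by the level sets and so depend on the function being sought.

The best general complexity bounds we know for static problems are those of Le Fay, Chopin and Vihola \cite{LCV}, who build on \cite{MMS}. For $n$ intermediate distributions with bounded $\chi^2$ increments, they obtain relative error $\varepsilon$ at a cost of $n^2\varepsilon^{-2}$ mixing times, up to logarithms. The mixing time must be bounded at every level. Multimodal analyses such as \cite{MS} assume mixing within modes instead. Guo, Tao and Chen \cite{GTC} avoid mixing assumptions for annealed importance sampling. Their complexity bound depends on the Wasserstein action of the annealing path and needs smooth potentials, which excludes hard level sets.

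We answer the question affirmatively for Gibbs moves, assuming a spectral gap $\lambda$ for $f$ alone. For a Lebesgue density the variance is optimal to leading order, including its constant, for each integrand. For uniform discrete inputs it is optimal within a factor $3$. In particular, for \emph{every} event of probability $p$ there are levels with which $O(\lambda^{-1}\varepsilon^{-2}\log^2(2/p))$ Gibbs steps suffice. This is the quadratic rate of \cite{LCV}, with no extra logarithms and no assumption on the constrained chains, which need not even be irreducible. The price is that we choose the levels. Like the committor, they are in general as hard to compute as $z$.

Section~\ref{sec:ssa} describes the algorithm and its variance, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:cube} gives a second, explicit construction on the binary cube. Section~\ref{sec:ex} contains two examples that mark the limits of the theorem, and Section~\ref{sec:disc} lists open problems. The longer proofs are in the appendix.

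\section{Stratified splitting with Gibbs moves}\label{sec:ssa}

\subsection{The algorithm}

Write $f(B)=\Pm_f(X\in B)$. Norms and inner products without a subscript are those of $L^2(f)$. A performance function and its levels amount to a sequence
\[
\X=\X_0\supseteq\X_1\supseteq\dots\supseteq\X_n=\emptyset,
\]
since any such sets are the super-level sets of $S=\sum_{t\ge1}\one_{\X_t}$. The strata are $\Zs_t=\X_{t-1}\setminus\X_t$. Put $p_t=f(\X_t)$ and $r_t=p_t/p_{t-1}$, and assume $p_{n-1}>0$. For $1\le t<n$, let $P_t$ be a Markov kernel on $\X_t$ that preserves $f(\cdot\mid\X_t)$. We extend it as the identity off $\X_t$.

The algorithm starts with $N$ independent particles from $f$, with $W_0=1$ and $\Zh=0$. Stage $t=1,\dots,n$ is as follows.
\begin{enumerate}
\item Add $W_{t-1}\varphi(x)/N$ to $\Zh$ for each particle $x$ in $\Zs_t$, and remove these particles.
\item If $k$ particles survive, set $W_t=W_{t-1}k/N$. If $k=0$, return $\Zh$.
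\item Give each survivor $\lfloor N/k\rfloor$ children, and give one more to each member of a uniformly random set of $N\bmod k$ survivors. Draw the children of $x$ independently from $P_t(x,\cdot)$. The children form the new population.
\end{enumerate}

\begin{remark}[The splitting step]
The estimator and the numbers of children are those of \cite[Algorithm 2]{VSK}. There, siblings are successive states of one chain. Here each starts from the parent, as allowed by the general framework of \cite[Algorithm 1]{VSK}. The law of a child given its parent then does not depend on $k$.
\end{remark}

\subsection{The variance}

Let $\pi(B)=\E_f[\varphi;B]/z$. Running the kernels backwards, define
\[
h_{n-1}=\varphi/z,\qquad h_{t-1}=P_th_t,\qquad Q_t=\|h_t\|^2,\qquad D_t=Q_t-Q_{t-1}.
\]
Then $\E_fh_t=1$, $Q_0\ge1$ and $D_t\ge0$. Moreover,
\begin{equation}\label{eq:mass}
h_t=\varphi/z\ \text{ off }\X_{t+1},\qquad \E_f[h_t;B]=\pi(B)\ \text{ whenever }B\supseteq\X_{t+1}.
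\end{equation}
Two sums control the error:
\begin{equation}\label{eq:UI}
U=Q_0+\sum_{t=1}^{n-1}p_tD_t=\sum_{t=1}^{n}(p_{t-1}-p_t)Q_{t-1},
\qquad
I=\sum_{t=1}^{n-1}\Big(\frac1{r_t}-1\Big)\pi(\X_t)^2 .
\end{equation}

\begin{proposition}[Variance of the SSA]\label{prop:var}
The estimator $\Zh$ is unbiased. The limit $\sigma^2=\lim_{N\to\infty}N\Var(\Zh)/z^2$ exists and satisfies
\[
U-1\le\sigma^2\le 2U-I .
\]
If $N\ge256\,nU/\varepsilon^2$, then $\Pm(|\Zh-z|\le\varepsilon z)\ge3/4$.
\end{proposition}
\begin{proof}
This is the usual martingale decomposition for particle systems \cite{DM}; see Appendix~\ref{app}.
\end{proof}

\subsection{The Gibbs sampler}

A \emph{line} in direction $i$ is obtained by fixing all coordinates except the $i$th. Let $\E_i$ denote conditional expectation under $f$ given that line. For a set $B$, let $\Pi_i^Bu$ equal $\E_i[u\one_B]/\E_i[\one_B]$ on $B$ and $u$ off $B$. This is an orthogonal projection in $L^2(f)$. The random-scan Gibbs sampler on $B$ and its Dirichlet form are
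\[
K_B=\frac1d\sum_{i=1}^d\Pi_i^B,\qquad
\En_B(u)=\langle u,u-K_Bu\rangle=\frac1d\sum_{i=1}^d\E_f\Big[\min_{c\in\R}\E_i\big[(u-c)^2\one_B\big]\Big].
\]
Each term of the last sum increases with $B$. Cost is measured in steps of $K_B$, and a \emph{sweep} is $d$ steps.

Let $\lambda$ be the spectral gap of the unconstrained sampler, that is, the largest constant with $\En_\X(u)\ge\lambda\Var_f(u)$ for all $u$. Testing a function of one coordinate shows that $\lambda\le1/d$. Equality holds for independent coordinates, by the Efron--Stein inequality.

We treat two cases.
\begin{itemize}
\item \emph{Continuous:} $f$ is a Lebesgue density. Put $b=1$.
\item \emph{Finite:} $f$ has finite support $\X$, with at least two points. Put $b=1+\max f(y)/f(x)$, where the maximum is over $x,y\in\X$ on a common line.
\end{itemize}

\section{Optimal variance and complexity}\label{sec:main}

Let $Y,Y'$ be independent with law $\pi$. The difficulty of the integrand is measured by
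\[
V=\E\min\Big\{\log^+\frac{\varphi(Y)}z,\ \log^+\frac{\varphi(Y')}z\Big\}
=\int_0^\infty\pi(\varphi>ze^s)^2\,ds .
\]
For the indicator of an event of probability $p$, we have $V=\log(1/p)$. In general $V$ is at most one plus the relative entropy of $\pi$ with respect to $f$.

\begin{theorem}[Existence of a good performance function]\label{thm:main}
Let $\varphi\ge0$ be bounded, with $z>0$.
\begin{enumerate}
\item For all levels and all invariant kernels, including perfect samplers, $\sigma^2\ge V-1$.
\item Suppose that $\lambda>0$. There is a constant $C$, depending only on $b$, with the following property. For every $\eta\in(0,1]$ and every integer $\tau\ge C/(\lambda\eta^2)$, there is a performance function with
\[
n\le\frac C\eta\log\frac{2\|\varphi\|_\infty}{\eta z}
\]
levels such that the SSA with $P_t=K_{\X_t}^\tau$ satisfies
\[
\sigma^2\le(2b-1+\eta)\,V+C/\eta .
\]
\end{enumerate}
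\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In the continuous case the leading constant is $1+\eta$, and for uniform finite inputs it is $3+\eta$. All three models in \cite{VSK} have independent inputs: Gaussian for credit risk, and uniform for weighted components and self-avoiding walks. On these spaces, $O(\eta^{-2})$ sweeps per level suffice for every integrand.

The levels are built from the top down. Read backwards, the algorithm spreads the mass $\varphi/z$ through a growing container $\X_t$, and the variance is small when this mass fills the container evenly. We enlarge the container only where the resulting drop in $\|h_t\|^2$ pays for the new volume. Once no such enlargement remains, the mass is low along the walls. Its high part then does not feel the walls, so it decays at the unconstrained rate $\lambda$.

Proposition~\ref{prop:var} turns Theorem~\ref{thm:main} into a finite-sample guarantee at the cost of a factor $n$. With deterministic splitting factors, as in \cite{BK}, that loss disappears.

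\begin{corollary}[Finite-sample complexity]\label{cor}
Let $\varepsilon\in(0,1]$, and take the levels of Theorem~\ref{thm:main} with $\eta=1$ and $\tau=\lceil C/\lambda\rceil$. Splitting with a fixed sequence of factors in $\{1,2\}$, depending only on $b$, gives an unbiased estimator of relative variance at most $\varepsilon^2$ using
\[
O\Big(\frac1{\lambda\varepsilon^2}\log^2\frac{2\|\varphi\|_\infty}{z}\Big)
\]
Gibbs steps and initial draws in expectation. The implied constant depends only on $b$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{An explicit performance function on the binary cube}\label{sec:cube}

If polynomial losses are acceptable, a good performance function can be written down, and all its level sets mix rapidly.

Let $f$ be uniform on $\{0,1\}^d$. For a binary word $v$ of length at most $d$, put $z(v)=\E_f[\varphi;\,X\text{ begins with }v]$. Suppose that we have rough guesses $\omega$ with
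\[
z(v)\le\omega(v)\le\Lambda z(v)\qquad\text{for all }v .
\]
After replacing $\omega(v)$ by its minimum over the prefixes of $v$, we may assume that extending a word never increases $\omega$. Let $\zeta(x)$ be the number of trailing zeros of $x$. Define
\[
S(x)=\max_{0\le j\le d}\ 2^{\min\{j+\zeta(x),\,d\}}\,\omega(x_1\cdots x_j),
\qquad \gamma_t=2^t\omega(\emptyset),\qquad \X_t=\{S\ge\gamma_t\}.
\]
Then $\X_0=\X$, and $\X_n=\emptyset$ for $n=d+1$.

\begin{theorem}[Rapidly mixing level sets]\label{thm:cube}
For $0\le t\le d$ we have $2^{-t}\le p_t\le\Lambda n2^{-t}$, and the Gibbs sampler on $\X_t$ has spectral gap at least $1/(26\Lambda n^4)$. If $\tau\ge26\Lambda n^5$ and $N\ge1024\Lambda^2n^3/\varepsilon^2$, then the SSA satisfies $\Pm(|\Zh-z|\le\varepsilon z)\ge3/4$.
\end{theorem}

Thus the SSA is a fully polynomial randomized approximation scheme whenever $\varphi$ and $\omega$ are computable in polynomial time and $\Lambda$ is polynomial. That such guesses yield \emph{some} approximation scheme is due to Sinclair and Jerrum \cite{SJ}, and the proof imitates their walk on the tree of prefixes. The new point is that the weighted tree can be folded into the level sets of one function on the original cube.

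\begin{proof}
\emph{Blocks.} Fix $t\le d$. Call a word $v$ of length $j$ active if $2^d\omega(v)\ge\gamma_t$. The active words form a tree rooted at $\emptyset$. For active $v$, let $\ell(v)$ be the least integer $\ell\ge j$ with $2^\ell\omega(v)\ge\gamma_t$. Let $B_v$ be the subcube of points that begin with $v$ and end with $\ell(v)-j$ zeros. Then $\X_t=\bigcup_vB_v$, and
\[
\min\Big\{2^{-j},\frac{\omega(v)}{2\gamma_t}\Big\}\le f(B_v)=2^{-\ell(v)}\le\min\Big\{2^{-j},\frac{\omega(v)}{\gamma_t}\Big\}.
\]
Over the extensions of $v$ of a given length, $\omega$ sums to at most $\Lambda\omega(v)$. Summing over all active extensions $v'$, including $v$ itself, gives
\begin{equation}\label{eq:tree}
\sum_{v'}f(B_{v'})\le n\min\Big\{2^{-j},\frac{\Lambda\omega(v)}{\gamma_t}\Big\}\le2\Lambda n f(B_v).
\end{equation}
Since $\ell(\emptyset)=t$, the bounds on $p_t$ follow.

\emph{Spectral gap.} For a function $u$, put
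\[
\mathcal D=2^{-d}\sum(u(x)-u(y))^2=2d\,\En_{\X_t}(u),
\]
where the sum is over the edges of the cube inside $\X_t$. Let $u_v$ be the mean of $u$ on $B_v$, and let $s_v=\E_f[(u-u_v)^2;B_v]$. Blocks of words of equal length are disjoint, so the Efron--Stein inequality on each block gives $\sum_vs_v\le n\mathcal D/2$.

Let $v^-$ be the parent of $v$. Since $\ell(v^-)\le\ell(v)$, the block $B_{v^-}$ requires at most one more trailing zero than $B_v$. Setting that coordinate to zero defines a map $x\mapsto x^-$ from $B_v$ to $B_{v^-}$ that is at most two-to-one. Hence
\[
f(B_v)(u_v-u_{v^-})^2\le2\,\E_f\big[(u(X)-u(X^-))^2;B_v\big]+4s_{v^-}.
\]
An edge occurs in the first term at most once for each word length, and a parent has at most two children. The sum over $v\ne\emptyset$ is therefore at most $6n\mathcal D$. Now apply Cauchy--Schwarz along paths to the root, and then \eqref{eq:tree}:
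\begin{align*}
\E_f[(u-u_\emptyset)^2;\X_t]&\le\sum_v\big(s_v+f(B_v)(u_v-u_\emptyset)^2\big)\\
&\le n\mathcal D/2+d\cdot2\Lambda n\cdot6n\mathcal D\le26\Lambda n^4\,\En_{\X_t}(u).
\end{align*}

\emph{Sample size.} The Gibbs sampler has nonnegative spectrum, so $|\X_t|P_t(x,y)\le1+2^de^{-n}\le2$ for $x,y\in\X_t$. Thus $h_{t-1}\le2/p_t\le2^{t+1}$ on $\X_t$. Off $\X_t$ we have $h_{t-1}=\varphi/z\le S/z\le\Lambda2^t$. As $\E_fh_{t-1}=1$, it follows that $Q_{t-1}\le\Lambda2^{t+1}$. So $U\le\sum_tp_{t-1}Q_{t-1}\le4\Lambda^2n^2$, and Proposition~\ref{prop:var} applies.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

In this section $\varphi=\one_A$ and $p=f(A)$. The number of MCMC steps may vary from level to level, and $R$ denotes its sum over all levels.

\subsection{The number of Gibbs steps}

For fixed $\eta$ and $b$, and $p\le1/2$, Theorem~\ref{thm:main} needs $R=O(V/\lambda)$. With a small constant in place of a large one, every performance function can fail.

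\begin{proposition}\label{prop:steps}
Let $\beta\in(0,1]$ and let $J\ge2/\beta$ be an integer. There is a finite model with $b\le4$ and $\lambda$ of order $\beta^2$, and an event of probability $p=1/(1+e^{\beta J})$, such that for every choice of levels,
\[
R\le\frac{V}{4096\,\lambda}\quad\Longrightarrow\quad\sigma^2\ge\frac1{6\sqrt p}-1 .
\]
\end{proposition}
\begin{proof}
Place the states $j=0,\dots,2J-1$ at the points $(\lfloor j/2\rfloor,\lceil j/2\rceil)$, so that a line holds one state or two consecutive ones. Take $f(j)\propto e^{-\beta j}$ and $A=\{j\ge J\}$.

A set with least element $j\ge1$ has mass at most $2f(j)/\beta$, and the stationary flow from $j$ to $j-1$ is at least $f(j)/4$. The conductance $\Phi$ is thus at least $\beta/8$. Cheeger's inequality $\lambda\ge\Phi^2/2$ \cite{SJ} gives $\lambda\ge\beta^2/128$. The test function $u(j)=j$ gives $\lambda=O(\beta^2)$. Since $V\le2\beta J$, the hypothesis implies $R\le J/(16\beta)$.

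We use the Davies--Gaffney method of exponential weights \cite{Da}. Let $\psi(j)=4\beta(J-j)_+$. Under any law on two consecutive states, $\E e^{2\psi}\,\E e^{-2\psi}\le\cosh^2(4\beta)\le e^{16\beta^2}$. By Cauchy--Schwarz on each line, $\|e^\psi K_Bu\|\le e^{8\beta^2}\|e^\psi u\|$ for every $B$. Hence $\|e^\psi h_0\|\le e^{\beta J/2}p^{-1/2}$, and
\[
\E_f[h_0;\,j\le J/2]\le e^{-3\beta J/2}p^{-1/2}\le\sqrt2\,e^{-\beta J}\le\tfrac12 .
\]
So $h_0$ has mass at least $1/2$ on $\{j>J/2\}$, a set of probability at most $e^{-\beta J/2}\le\sqrt{2p}$. Therefore $\sigma^2+1\ge Q_0\ge1/(4\sqrt{2p})$.
\end{proof}

\subsection{Accept--reject moves}

A common alternative to the Gibbs sampler is to propose from a fixed $f$-reversible kernel $K$ and reject proposals that leave the level set. Suppose that $f$ is a Lebesgue density and that
\[
K(x,dy)=q(x,y)f(y)\,dy+q_0(x)\,\delta_x(dy).
\]
This covers random-walk Metropolis, preconditioned Crank--Nicolson and hit-and-run proposals. For such moves there are events on which no performance function beats crude Monte Carlo by more than a constant factor.

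\begin{proposition}\label{prop:dust}
For every such $K$ and every $p\in(0,1)$, there is an event of probability $p$ for which $R(\sigma^2+1)\ge1/(16p)$, for all levels and all $R\ge1$.
\end{proposition}
\begin{proof}
Let $F$ be the distribution function of the first coordinate. Let $A$ be the event that the fractional part of $mF(x_1)$ is less than $p$, where $m$ is a positive integer. Then $f(A)=p$, and $\E_f[g;A]\to p\,\E_fg$ as $m\to\infty$ for every integrable $g$. Apply this to $g=q(y,\cdot)$. By dominated convergence we can fix $m$ so that
\[
\int_{B\setminus A}K(y,A)f(y)\,dy\le pf(B)+p^2\qquad\text{for every }B .
\]
By reversibility, the left side is the stationary flow from $A$ to $B\setminus A$. So if $0\le h\le1/p$, one step confined to $B$ lowers $\E_f[h;A]$ by at most $f(B)+p$.

We may assume $R\le1/(16p)$. Let $t$ be the largest index with $p_t\ge1/(4R)$. The function $h_t$ arises from $\one_A/p$ by at most $R$ steps, each confined to a set of probability less than $1/(4R)$. Thus $\E_f[h_t;A]\ge1/2$ and $Q_t\ge1/(4p)$. Since $Q_s$ increases with $s$, \eqref{eq:UI} gives $\sigma^2+1\ge U\ge p_tQ_t\ge1/(16Rp)$.
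\end{proof}

\section{Discussion}\label{sec:disc}

When the unconstrained Gibbs sampler has a good spectral gap and $b$ is moderate, the shape of the integrand is no obstacle to splitting. The difficulty lies in finding and evaluating the performance function. That difficulty cannot be removed in general: doing both in polynomial time for every Boolean formula would give $\mathrm{NP}=\mathrm{RP}$, by Proposition~\ref{prop:var}. Theorem~\ref{thm:cube} shows that rough prefix sums are enough.

We leave two questions open. Can the factor $3$ for uniform finite inputs be lowered to $1$? And for independent inputs, which Proposition~\ref{prop:steps} does not cover, can the total number of sweeps along a run be made polylogarithmic in $d$ and $V$?

\begin{thebibliography}{99}\small
\bibitem{AC} H.~W. Alt and L.~A. Caffarelli. Existence and regularity for a minimum problem with free boundary. \emph{J. Reine Angew. Math.} 325 (1981).
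\bibitem{AB} S.-K. Au and J.~L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. \emph{Probab. Eng. Mech.} 16 (2001).
\bibitem{BK} Z.~I. Botev and D.~P. Kroese. Efficient Monte Carlo simulation via the generalized splitting method. \emph{Stat. Comput.} 22 (2012).
\bibitem{CDFG} F. C\'erou, P. Del Moral, T. Furon and A. Guyader. Sequential Monte Carlo for rare event estimation. \emph{Stat. Comput.} 22 (2012).
\bibitem{CDGR} F. C\'erou, B. Delyon, A. Guyader and M. Rousset. On the asymptotic normality of adaptive multilevel splitting. arXiv:1804.08494.
\bibitem{CG} F. C\'erou and A. Guyader. Fluctuation analysis of adaptive multilevel splitting. \emph{Ann. Appl. Probab.} 26 (2016).
\bibitem{Da} E.~B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.} 58 (1992).
\bibitem{DD} T. Dean and P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. \emph{Stochastic Process. Appl.} 119 (2009).
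\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11 (2006).
\bibitem{GTC} W. Guo, M. Tao and Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.
\bibitem{GHM} A. Guyader, N. Hengartner and E. Matzner-L{\o}ber. Simulation and estimation of extreme quantiles and extreme probabilities. \emph{Appl. Math. Optim.} 64 (2011).
\bibitem{LCV} Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.
\bibitem{MMS} J. Marion, J. Mathews and S.~C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. \emph{Ann. Statist.} 51 (2023).
\bibitem{MS} J. Mathews and S.~C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. \emph{Ann. Appl. Probab.} 34 (2024).
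\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82 (1989).
\bibitem{Sk} J. Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.} 1 (2006).
\bibitem{VSK} R. Vaisman, R. Salomone and D.~P. Kroese. Stratified splitting for efficient Monte Carlo integration. arXiv:1701.07535.
\end{thebibliography}

\appendix
\section{Technical arguments}\label{app}

Throughout the appendix we rescale $\varphi$ so that $z=1$. After changing it on a null set, we may assume that $\varphi\le\|\varphi\|_\infty$ everywhere, where $\|\varphi\|_\infty$ is the essential supremum under $f$.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $\Gamma_t(g)$ be $W_t/N$ times the sum of $g$ over the population after stage $t$. Both $\Gamma_t$ and $W_t$ are zero after extinction. Let $\mathcal F_t$ be the history up to the end of stage $t$, and note that $W_t$ is $\mathcal F_{t-1}$-measurable. A survivor has $N/k$ children on average, so
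\[
\E[\Gamma_t(g)\mid\mathcal F_{t-1}]=\Gamma_{t-1}(\one_{\X_t}P_tg).
\]
By induction, $\E\Gamma_t(g)=\E_f[g;\X_t]$, and in particular $\E W_t=p_t$. By \eqref{eq:mass},
\[
M_t=\sum_{s=1}^t\Gamma_{s-1}(\varphi\one_{\Zs_s})+\Gamma_t(h_t)
\]
is a martingale. It has mean $1$, ends at $M_{n-1}=\Zh$, and satisfies $N\Var M_0=Q_0-1$.

Put $\rho_t=P_t(h_t^2)-h_{t-1}^2$. This function vanishes off $\X_t$ and has $\E_f\rho_t=D_t$. Let $j=N\bmod k$. Adding the variance of the moves to that of sampling $j$ survivors without replacement gives
\begin{equation}\label{eq:cond}
N\Var(M_t\mid\mathcal F_{t-1})=W_t\Gamma_{t-1}(\rho_t)
+c_N\Big(W_t\Gamma_{t-1}(\one_{\X_t}h_{t-1}^2)-\Gamma_{t-1}(\one_{\X_t}h_{t-1})^2\Big),
\end{equation}
where $c_N=j(k-j)/(N(k-1))$, or $0$ if $k\le1$. Note that $c_N\le j/N\le1-k/N$.

The right side of \eqref{eq:cond} is bounded, so $\Var\Zh=O(1/N)$. The same argument, stopped at stage $t$, shows that $\Gamma_t(g)\to\E_f[g;\X_t]$ in probability for bounded $g$. Hence $k/N\to r_t$ and $c_N\to c(r_t)$. Here $c(r)=r\{1/r\}(1-\{1/r\})$, with braces denoting fractional parts, and this function is continuous. By bounded convergence,
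\[
\sigma^2=U-1+\sum_{t=1}^{n-1}c(r_t)\Big(p_t\E_f[h_{t-1}^2;\X_t]-\pi(\X_t)^2\Big).
\]
Each bracket is nonnegative by \eqref{eq:mass} and Cauchy--Schwarz. Since $0\le c(r)\le1/r-1$, the sum lies between $0$ and $U-I$.

For the last claim, let $G_t\in\mathcal F_{t-1}$ be the event that
\[
W_t\le16np_t\quad\text{and}\quad W_{t-1}-W_t\le16n(p_{t-1}-p_t).
\]
By Markov's inequality, all these events hold with probability at least $7/8$. We have $c_NW_t\le W_{t-1}-W_t$. So by \eqref{eq:cond} and the two forms of $U$, the variable $M_0+\sum_t\one_{G_t}(M_t-M_{t-1})$ has mean $1$ and variance at most $32nU/N\le\varepsilon^2/8$. It equals $\Zh$ on $\bigcap_tG_t$, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Define the depth of $x\in\Zs_t$ by $T(x)=\log(1/p_{t-1})\ge0$. Since $1/r-1\ge\log(1/r)$,
\begin{equation}\label{eq:depth}
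I\ge\sum_{t=1}^{n-1}\log(1/r_t)\,\Pm(Y,Y'\in\X_t)=\E\min\{T(Y),T(Y')\}.
\end{equation}
By \eqref{eq:mass}, $Q_{t-1}\ge\pi(\X_t)^2/p_t+\E_f[\varphi^2;\X_t^c]$, with the first term absent when $t=n$. Also $\sum_t(p_{t-1}-p_t)\one\{x\notin\X_t\}=e^{-T(x)}$. Using $e^y\ge2y_+$, we obtain
\[
U\ge I+\E\,e^{\log\varphi(Y)-T(Y)}
\ge\E\min\{T(Y),T(Y')\}+2\,\E\big(\log\varphi(Y)-T(Y)\big)_+\ge V .
\]
Now apply Proposition~\ref{prop:var}.
\end{proof}

Part 2 rests on the following lemma, which constructs one level. It borrows two devices: minimizing an energy plus a multiple of the volume, as in free boundary problems \cite{AC}, and applying a spectral inequality to a truncated function, as in \cite{GMT}.

\begin{lemma}\label{lem:step}
Let $0<\delta\le1/20$ and $\theta\ge2$, and let $\tau\ge1/(\lambda\delta^2)$ be an integer. Let $g\ge0$ be bounded with $\E_fg=1$, and suppose that $g\le\delta\theta$ off a set $B_0$. Then there is a set $B\supseteq B_0$ for which $g'=K_B^\tau g$ satisfies
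\begin{align}
f(B\setminus B_0)&\le\frac b{1-5\delta}\cdot\frac{\|g\|^2-\|g'\|^2}{\theta^2},\label{eq:vol}\\
\|g'\|^2&\le\theta\,\E_f[g;B]+\E_f[g^2;B^c]+\delta\|g\|^2.\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
\emph{Choice of $B$.} For any set $B$, define
\[
J_B(u)=2\langle g,u\rangle-\|u\|^2-\tau\En_B(u),\qquad \Psi(B)=\max_uJ_B(u).
\]
The maximum equals $\langle g,v\rangle$ and is attained at
\[
v=\big(\mathrm{Id}+\tau(\mathrm{Id}-K_B)\big)^{-1}g=\frac1{1+\tau}\sum_{j\ge0}\Big(\frac\tau{1+\tau}\Big)^jK_B^jg .
\]
In particular $v\ge0$, $\E_fv=1$, and $v=g$ off $B$. The spectrum of $\mathrm{Id}-K_B$ lies in $[0,1]$. On that interval $(1-s)^{2\tau}\le(1+\tau s)^{-1}\le1$ and $\tau s/(1+\tau s)^2\le1/4$. Therefore
\begin{equation}\label{eq:spec}
\|K_B^\tau g\|^2\le\Psi(B)\le\|g\|^2,\qquad \En_B(v)\le\frac{\|g\|^2}{4\tau}.
\end{equation}

Let $c=\delta$ in the continuous case and $c=\min_\X f$ in the finite case. Put
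\[
F(B)=\Psi(B)+\frac{(1-5\delta)\theta^2}b\,f(B),\qquad \varepsilon_0=\frac{c\delta}b\cdot\frac{\|g\|^2}{4\tau}.
\]
Choose $B\supseteq B_0$ such that $F(B)\le F(B_0)$ and $F(B)$ is within $\varepsilon_0$ of the infimum of $F$ over the supersets of $B_0$. The first property and \eqref{eq:spec} give \eqref{eq:vol}.

\emph{The function $v$ is low at the walls.} Fix a direction $i$. On each line put $a=\E_i\one_B$ and, if $a>0$, put $\mu=\E_i[v\one_B]/a$. Let $H$ be the union of the lines with $0<a<1$ and $\mu>\theta$. We claim that
\begin{equation}\label{eq:wall}
\E_f[a(1-a)\mu^2;H]\le\frac{\|g\|^2}{4\tau}.
\end{equation}

Choose $G\subseteq H\setminus B$ so that $a'=\E_i\one_G$ satisfies
\[
a'\ge ca(1-a)\quad\text{and}\quad a+a'\le b(1+\delta)a\qquad\text{on }H .
\]
In the finite case, take one point outside $B$ on each line of $H$. In the continuous case, take on each such line the leftmost part of $B^c$ of conditional probability $\delta a(1-a)$. This set is measurable, being defined through a conditional distribution function.

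Write an arbitrary function as $u=v+e$. On a line of $H$, let $\alpha$ and $\alpha'$ be the conditional means of $e$ on $B$ and on $G$. Let $\Delta$ be $\mu$ minus the conditional mean of $v$ on $G$, and let $s=aa'/(a+a')$. Since $v\le\delta\theta$ on $G$,
\[
\Delta\ge(1-\delta)\mu,\qquad s\ge\frac{a'}{b(1+\delta)} .
\]
Expanding $J_B$ about its maximum gives
\[
\Psi(B)-J_B(u)\ge\|e\|^2\ge\E_f[a\alpha^2+a'\alpha'^2;H]\ge\E_f[s(\alpha-\alpha')^2;H].
\]
In direction $i$, split the variance on $B\cup G$ into its parts within and between $B$ and $G$. In the other directions, use monotonicity in the set. This gives
\[
\En_{B\cup G}(u)-\En_B(u)\ge\frac1d\,\E_f[s(\Delta+\alpha-\alpha')^2;H].
\]
Now $\tau/d\ge1/\delta$ because $\lambda\le1/d$, and $y^2+(\Delta+y)^2/\delta\ge\Delta^2/(1+\delta)$ for all real $y$. Combining the last two displays and maximizing over $u$, we find
\[
\Psi(B)-\Psi(B\cup G)\ge\frac{\E_f[s\Delta^2;H]}{1+\delta}\ge\frac{1-4\delta}b\,\E_f[a'\mu^2;H].
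\]
On the other hand, $\theta^2f(G)\le\E_f[a'\mu^2;H]$. Hence
\[
\varepsilon_0\ge F(B)-F(B\cup G)\ge\frac\delta b\,\E_f[a'\mu^2;H],
\]
which proves \eqref{eq:wall}.

\emph{The high part of $v$ is small.} Let $w=(v-\theta)_+$, which vanishes off $B$. On a line with $a=0$, its conditional variance $\Var_i(w)$ is zero. On any other line,
\begin{equation}\label{eq:line}
\Var_i(w)\le\E_i[(v-\mu)^2\one_B]+a(1-a)\mu^2\one_H .
\end{equation}
If $\mu\le\theta$, this holds because $w\le|v-\mu|\one_B$. If $\mu>\theta$, write
\[
\Var_i(w)=a\Var_i(w\mid B)+a(1-a)\,\E_i[w\mid B]^2 ,
\]
and use that $w$ is a $1$-Lipschitz function of $v$ with $0\le w\le v$.

Average \eqref{eq:line} over lines and directions. By \eqref{eq:spec} and \eqref{eq:wall}, $\En_\X(w)\le\|g\|^2/(2\tau)$. Since $f(w>0)\le1/\theta\le1/2$, Cauchy--Schwarz gives $(\E_fw)^2\le\|w\|^2/2$. So
\[
\|w\|^2\le2\Var_f(w)\le\frac{\|g\|^2}{\lambda\tau}\le\delta^2\|g\|^2 .
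\]
Finally, $v\le\theta+w$ on $B$ and $v=g$ off $B$. Inserting this in $\|g'\|^2\le\langle g,v\rangle$ yields \eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
We construct the levels and then bound $Q_t$, $U$ and $I$ in turn.

\emph{Step 1: the levels.} Put
\[
\delta=\frac\eta{100b^2},\qquad\theta_t=2(1+\delta)^t,\qquad A_t=\{\varphi>\delta\theta_t\},\qquad m_t=\E\min\Big\{1,\frac{\varphi(Y)}{\delta\theta_t}\Big\},
\]
and let $\tau\ge1/(\lambda\delta^2)$. The sequence $m_t$ is nonincreasing. Let $n$ be the least integer with $\delta\theta_n\ge\|\varphi\|_\infty$. It obeys the stated bound, and we have $A_n=\emptyset$ and $f(A_{n-1})>0$.

Start from $\X_n=\emptyset$ and $h_{n-1}=\varphi$. For $t=n-1,\dots,1$, apply Lemma~\ref{lem:step} with
\[
g=h_t,\qquad\theta=\theta_t,\qquad B_0=\X_{t+1}\cup A_t .
\]
Its hypothesis holds by \eqref{eq:mass}. Let $\X_t$ be the resulting set, so that $g'=h_{t-1}$. Finally put $\X_0=\X$.

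Write $e_t=f(\X_t\setminus A_t)$ and $b'=b/(1-5\delta)$. Since $A_{t+1}\subseteq A_t$, summing \eqref{eq:vol} gives
\begin{equation}\label{eq:e}
e_t\le b'\sum_{s=t}^{n-1}\frac{D_s}{\theta_s^2},\qquad1\le t\le n .
\end{equation}

\emph{Step 2: the norms.} Let $L=1/(1-5b\delta)$. We show by downward induction that
\begin{equation}\label{eq:ind}
Q_{t-1}\le L\theta_tm_t\quad\text{and}\quad e_t\le\frac{3bLm_t}{\theta_t},\qquad1\le t\le n .
\end{equation}
For $t=n$ we have $e_n=0$ and $\theta_nm_n=\|\varphi\|^2/\delta\ge Q_{n-1}$.

Suppose that \eqref{eq:ind} holds for all indices above $t$. Extend $Q_s$ as a constant for $s\ge n-1$. Then $Q_s\le L(1+\delta)\theta_sm_t$ for all $s\ge t$. Summation by parts gives
\[
\sum_{s\ge t}\frac{D_s}{\theta_s^2}\le\sum_{s\ge t}Q_s\big(\theta_s^{-2}-\theta_{s+1}^{-2}\big)\le\frac{(2+\delta)Lm_t}{\theta_t}.
\]
With \eqref{eq:e}, this is the bound on $e_t$. Next, observe that
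\[
\pi(\X_t)\le\pi(A_t)+\delta\theta_te_t,\qquad
\theta_t\pi(A_t)+\E_f[\varphi^2;A_t^c]\le\theta_tm_t .
\]
By \eqref{eq:decay} and \eqref{eq:mass},
\[
Q_{t-1}\le\theta_tm_t+\delta\theta_t^2e_t+\delta Q_t\le\theta_tm_t(1+5b\delta L)=L\theta_tm_t .
\]
This proves \eqref{eq:ind}. Put $L'=(1+\delta)L\le2$. Using $f(A_t)\le1/(\delta\theta_t)$, we conclude that
\begin{equation}\label{eq:Qp}
Q_t\le L'\theta_tm_t\le2\theta_t,\qquad p_t\le\frac2{\delta\theta_t},\qquad0\le t<n .
\end{equation}

\emph{Step 3: an upper bound on $U$.} Split $p_t=f(A_t)+e_t$ in the first form of $U$. Let $t(x)$ be the number of indices $t\ge1$ with $x\in A_t$. Then $\theta_{t(x)}\le2+\varphi(x)/\delta$, so
\[
Q_0+\sum_{t=1}^{n-1}f(A_t)D_t=\E_fQ_{t(X)}\le4+2/\delta .
\]
For the other part, use \eqref{eq:e}, then \eqref{eq:Qp} and $D_s/Q_s\le\log(Q_s/Q_{s-1})$:
\[
\sum_{t=1}^{n-1}e_tD_t\le b'\sum_{s=1}^{n-1}\frac{D_sQ_s}{\theta_s^2}\le b'L'^2\sum_{s=1}^{n-1}m_s^2\log\frac{Q_s}{Q_{s-1}} .
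\]

Let $\xi,\xi'$ be uniform on $(0,1)$, independent of each other and of $Y,Y'$. Put
\[
\Xi=\min\Big\{\frac{\varphi(Y)}{\delta\xi},\frac{\varphi(Y')}{\delta\xi'}\Big\},
\]
so that $m_s^2=\Pm(\Xi\ge\theta_s)$. Let $\nu$ be the number of $s\in\{1,\dots,n-1\}$ with $\theta_s\le\Xi$. The last sum telescopes to $\E\log(Q_\nu/Q_0)$. By \eqref{eq:Qp} and $Q_0\ge1$,
\[
\E\log(Q_\nu/Q_0)\le\E\log^+(2\Xi)\le V+\log(2/\delta)+2 .
\]
Moreover $b'L'^2\le b/(1-17b\delta)\le b+\eta/2$. Altogether,
\[
U\le(b+\eta/2)V+C'/\eta ,
\]
where $C'$ depends only on $b$.

\emph{Step 4: a lower bound on $I$.} Every $x$ lies in $\X_{t(x)}$ and satisfies $\varphi(x)\le\delta\theta_{t(x)+1}$. By \eqref{eq:Qp},
\[
\varphi(x)e^{-T(x)}\le\varphi(x)\,p_{t(x)}\le3 .
\]
Thus $T\ge\log^+\varphi-\log3$, and \eqref{eq:depth} gives $I\ge V-\log3$. By Proposition~\ref{prop:var},
\[
\sigma^2\le2U-I\le(2b-1+\eta)V+C/\eta.\qedhere
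\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Keep the notation above, with $\eta=1$. Replace $W_t$ by the least number of the form $2^{-j}$, with $j\ge0$ an integer, that is at least $\min\{1,2/(\delta\theta_t)\}$. At stage $t$, give each survivor exactly $W_{t-1}/W_t\in\{1,2\}$ children. By \eqref{eq:Qp},
\[
p_t\le W_t\le\frac4{\delta\theta_t}.
\]
The martingale in the proof of Proposition~\ref{prop:var} is still a martingale, and \eqref{eq:cond} holds with $c_N=0$. So $\Zh$ is unbiased, and for every $N$,
\[
N\Var\Zh=Q_0-1+\sum_{t=1}^{n-1}W_tD_t\le\sum_{t=0}^{n-1}W_tQ_t\le\frac{8n}\delta .
\]
The expected population after stage $t$ is $Np_t/W_t\le N$, so the expected cost is at most $Nn\tau$. Take $N=\lceil8n/(\delta\varepsilon^2)\rceil$.
\end{proof}

\end{document}
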